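# Dyadic MixHop: Optimal Width Allocation for Neighborhood Mixing via a Cut Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A MixHop layer divides its neurons among powers of the adjacency matrix, either evenly or according to a sparsity heuristic. We ask which divisions can mix neighborhoods. For two layers with any piecewise linear activation, we give a complete answer: a network can approximate $\sum_{t\le m}\alpha_t\widehat A^tX$ on $c$ feature channels if and only if its allocation satisfies a simple cut condition. Consequently, the smallest width that handles all coefficients is $\sqrt{cm}+\frac c2\log_2\min(c,m)$, up to an additive $4c$. The original construction has width $c(m+1)$, and every even split needs at least $c\sqrt{m+1}$. With many channels, it is optimal to give each octave of powers the same number of neurons, and extra depth saves at most a constant factor in the number of neurons. We also give nearly matching constructions with zero error.

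## 1. Introduction

Graph Convolutional Networks learn node representations by averaging features over neighborhoods (Kipf & Welling, 2017). MixHop (Abu-El-Haija et al., 2019) lets different neurons of one layer use different powers of the normalized adjacency matrix $\widehat A$. Later layers can then add and subtract information gathered at different distances, an ability its authors call *neighborhood mixing*.

Since the powers are concatenated, they compete for the width of the layer. Abu-El-Haija et al. divide it evenly by default, and otherwise learn a division with Group Lasso. Their expressiveness proof avoids the competition by giving every power a full copy of the input. Mixing powers $0,\dots,m$ on $c$ channels then takes width $c(m+1)$.

However, this does not say what a narrower network can do, or how its width should be divided. A second layer helps because powers add. The baby-step giant-step scheme of Paterson & Stockmeyer (1973), applied to each channel, has width about $c\sqrt m$, which is optimal if channels are processed separately.

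In this work, we show that processing the channels together is much cheaper. Our contributions are as follows:

- We characterize the two-layer allocations that can approximate a given linear neighborhood mixing (Theorem 2).
- We determine the optimal width up to $4c$ for all $m$ and $c$, and exactly for an infinite family (Theorem 3 and Table 1). We also show that $\Omega(c\log m)$ neurons are needed at every depth (Theorem 4).
- We show that zero error, even with different coefficients on each channel, costs at most a subpolynomial factor more. For sufficiently many channels it costs a constant factor (Theorem 5).

| Architecture | $m=15$ | $m=255$ | $m=1023$ |
|---|---|---|---|
| One layer (Abu-El-Haija et al., 2019) | $16c$ | $256c$ | $1024c$ |
| Two layers, any even split | $\ge4c$ | $\ge16c$ | $\ge32c$ |
| Two layers, dyadic split (ours, optimal) | $\mathbf{3c}$ | $\mathbf{5c}$ | $\mathbf{6c}$ |

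*Table 1. Width needed to approximate every mixing of powers $0,\dots,m$, when $m+1$ divides $c$. The linear readout is not counted as a layer.*

## 2. Preliminaries

### 2.1. Notation

For a graph with $n$ nodes and adjacency matrix $A$, let $\widehat A=D^{-1/2}(A+I_n)D^{-1/2}$, where $D$ is the degree matrix of $A+I_n$. Thus $\|\widehat A\|_2\le1$. The columns of the feature matrix $X\in\mathbb R^{n\times c}$ are its *channels*. Throughout, $m,c\ge1$ and $\mu=\min(c,m)$.

### 2.2. MixHop Networks

An $l$-layer network starts from $H^{(0)}=X$ and computes

$$H^{(i)}=\Big\Vert_{j\ge0}\Big[\sigma\big(\widehat A^jH^{(i-1)}W^{(i)}_j+\beta^{(i)}_j\big)+\tilde\beta^{(i)}_j\Big],\qquad Y=H^{(l)}V.$$

Here $\Vert$ concatenates columns, and the biases $\beta,\tilde\beta$ are added to every row. The activation $\sigma$ is continuous, non-constant and piecewise linear with finitely many pieces, for example ReLU or the identity. The readout $V$ is a linear layer that uses only the zeroth power, like the last layer in the proof of Abu-El-Haija et al.

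Each column of $W^{(i)}_j$ is a *neuron of hop $j$*. The *allocation* lists how many neurons of each hop each layer has. Its *width* is the largest number of neurons in a layer. For two layers, we write $a_j$ and $b_j$ for the numbers of hop-$j$ neurons in the first and second layer.

### 2.3. Linear Neighborhood Mixing

A *filter* is a polynomial $F(z)=\sum_tF_tz^t$ with $F_t\in\mathbb R^{c\times c}$. It acts by $F[\widehat A,X]=\sum_t\widehat A^tXF_t$. A *mixing of order $m$* is a filter $\sum_{t=0}^m\alpha_tz^tI_c$, which computes $\sum_t\alpha_t\widehat A^tX$. The two-hop Delta Operator is $(z-z^2)I_c$.

Mixings are the targets in Definition 2 of Abu-El-Haija et al. when the activation inside the sum and the outer injective map are both the identity. Our targets are therefore linear, although our networks need not be.

With identity activation and zero biases, an allocation computes the set of filters

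$$\mathcal L=\big\{W^{(1)}Z_1(z)W^{(2)}Z_2(z)\cdots W^{(l)}Z_l(z)V\big\},$$

where the diagonal matrix $Z_i(z)$ has an entry $z^j$ for each hop-$j$ neuron of layer $i$. We write $\overline{\mathcal L}$ for its coefficientwise closure.

## 3. Our Proposed Architecture

We want a single allocation that serves all coefficients $\alpha_t$, with weights that do not depend on the graph. We need two definitions.

**Definition 1.** <u>Approximating and Representing a Filter</u>: An allocation *approximates* $F$ if for every $\varepsilon>0$ some choice of parameters gives
$$\|Y-F[\widehat A,X]\|_{\mathrm F}\le\varepsilon$$
for **every** graph and every $X$ with $\|X\|_{\mathrm F}\le1$. It *represents* $F$ if this is possible with $\varepsilon=0$.

**Definition 2.** <u>Cut Capacity</u>: The capacity of a two-layer allocation at power $t$ is
$$\kappa_t=\sum_{j+k=t}\min(a_j,b_k).$$

A signal acquires the power $t$ by taking some hop $j$ and then the hop $t-j$. The capacity $\kappa_t$ is the least number of neurons whose removal cuts all such routes.

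### 3.1. Dyadic Allocation

Let
$$d_0=c,\qquad d_j=c/2^{i+1}\quad\text{for }2^i\le j<2^{i+1}.$$
We propose $a_j=b_j=\lceil d_j\rceil$ for $0\le j\le m$. Before rounding, each *octave* $\{1\},\{2,3\},\{4,\dots,7\},\dots$ receives $c/2$ neurons per layer.

The unrounded allocation has capacity exactly $c$ at every $t\le m$. Indeed, $d_j$ is non-increasing, so
$$\kappa_{2u}=d_u+2(d_{u+1}+\dots+d_{2u}),\qquad \kappa_{2u+1}=2(d_{u+1}+\dots+d_{2u+1}).$$
Hence $\kappa_0=c$ and $\kappa_t-\kappa_{t-1}=2d_t-d_{\lfloor t/2\rfloor}=0$. Rounding up can only increase capacities.

### 3.2. Computational Complexity

Suppose that $m=2^r-1$ and that $2^r$ divides $c$. The dyadic network has width $c(1+r/2)$ and $O(c^2r^2)$ weights, against $\Theta(c^2m)$ weights for the one-layer construction. A hop-$j$ neuron costs $j$ sparse matrix-vector products, and $jd_j\le c$, so the network uses at most $2cm$ such products. The one-layer construction uses $cm$. The savings are therefore in width and parameters, at a comparable cost of propagation.

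### 3.3. Representational Capability

We first show that the activation makes no difference for linear targets. We then show that capacity is the only obstacle to mixing.

**Theorem 1.** *An allocation of any depth represents $F$ if and only if $F\in\mathcal L$. It approximates $F$ if and only if $F\in\overline{\mathcal L}$.*

**Theorem 2.** *A two-layer allocation approximates $\sum_t\alpha_tz^tI_c$ if and only if $\kappa_t\ge c$ for every $t$ with $\alpha_t\ne0$.*

**Proof of Theorem 1.** Consider a linear network. For $\|X\|_{\mathrm F}\le1$, its hidden values are bounded independently of the graph. Let $\beta$ be an interior point of a piece of $\sigma$ with slope $\eta\neq0$. For small $\theta>0$, every hidden value $x$ satisfies
$$x=\big(\sigma(\theta x+\beta)-\sigma(\beta)\big)/(\theta\eta).$$
Rescaling the incoming and outgoing weights of each neuron therefore represents any $G\in\mathcal L$ with activation $\sigma$. Moreover, $\|(G-F)[\widehat A,X]\|_{\mathrm F}\le\sum_t\|G_t-F_t\|_2$. This proves both "if" statements.

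Conversely, take a network with error at most $\varepsilon\ge0$. We find $G\in\mathcal L$ within $O(\varepsilon)$ of $F$, with a constant that does not depend on the parameters. This proves both "only if" statements.

Choose $R\ge1$ at least $\deg F$ and at least the sum, over layers, of the largest hop. Use the cycle with nodes $-2R,\dots,2R$. Let $X$ be uniform on a cube $[-\rho,\rho]^{(4R+1)\times c}$ inside the unit ball.

Partition $\mathbb R$ into finitely many intervals on which $\sigma$ is affine. The *pattern* of a node records, for each neuron, the interval containing its pre-activation at that node. Let $Q$ be the number of assignments of intervals to neurons. For $|v|\le R$, the pattern of node $v$ is $\pi(X_{v-R},\dots,X_{v+R})$, for a function $\pi$ that does not depend on $v$. Call $X$ *homogeneous* if the nodes $-R,\dots,R$ all have the same pattern.

By Ramsey's theorem, there is an $M$ such that every $Q$-coloring of the $(2R+1)$-subsets of $\{1,\dots,M\}$ has a monochromatic set of size $4R+1$. Draw $M$ independent uniform rows from $[-\rho,\rho]^c$. Color each subset by applying $\pi$ to its rows in order of index. Some subsequence of $4R+1$ rows is then homogeneous. Each fixed subsequence is distributed as $X$, so a union bound shows that $X$ is homogeneous with probability at least $1/\binom M{4R+1}$. Thus one particular pattern is shared by the nodes $-R,\dots,R$ with probability at least
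$$\delta=1\Big/\Big(Q\tbinom M{4R+1}\Big).$$

Row $0$ of the output involves only neurons at these nodes. On this event, it is unchanged if we replace each neuron's activation by the affine function that the pattern selects. It therefore equals row $0$ of $G[\widehat A,X]$ plus a constant, for a fixed $G\in\mathcal L$.

So each entry in row $0$ of $(G-F)[\widehat A,X]$ lies in a fixed interval of length $2\varepsilon$ with probability at least $\delta$. If such an entry has slope $\lambda\ne0$ in some coordinate of $X$, conditioning on the other coordinates bounds this probability by $\varepsilon/(\rho|\lambda|)$. Hence all slopes are at most $\varepsilon/(\rho\delta)$ in absolute value. These slopes include the entries of
$$\sum_{t=0}^R(\widehat A^t)_{0v}\,(G_t-F_t),\qquad v=0,\dots,R.$$
This system is triangular and invertible, because $(\widehat A^t)_{0v}$ is $0$ for $t<v$ and $3^{-v}$ for $t=v$. Thus $G-F=O(\varepsilon)$. ∎

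**Proof of Theorem 2.** By Theorem 1, we may use linear networks. Let $u_p\in\mathbb R^c$ be the incoming weights of first-layer neuron $p$, and $v_q\in\mathbb R^c$ the outgoing weights of second-layer neuron $q$. Let $w_{pq}$ be the weight between them. The network computes the filter with coefficients

$$G_t=\sum_{\mathrm{hop}(p)+\mathrm{hop}(q)=t}w_{pq}\,u_pv_q^\top.\tag{1}$$

The terms with hops $(j,k)$ sum to a matrix of rank at most $\min(a_j,b_k)$. So $\operatorname{rank}G_t\le\kappa_t$, and this bound survives limits. This proves necessity.

For sufficiency, note that each $w_{pq}$ affects only one power $t$, whereas the vectors $u_p,v_q$ must serve all powers at once. Let $T$ exceed every $a_j$ and $b_k$. Give the $i$-th first-layer neuron of hop $j$ the label $x=j+i/T$. Give the $i$-th second-layer neuron of hop $k$ the label $y=k-i/T$. Pairing neurons with equal $i$ yields the following property.

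> **(P)** For each $t$, there are $\kappa_t$ pairs of neurons whose hops sum to $t$, whose labels satisfy $x+y=t$, and whose labels $x$ are distinct.

Number the channels $0,\dots,c-1$. For neurons $p$ and $q$ with labels $x$ and $y$, set
$$u_p(e)=x^{e},\qquad v_q(e')=(-y)^{c-1-e'}.$$
For each $t$ with $\alpha_t\ne0$, select $c$ of the pairs in (P), with first labels $x_1,\dots,x_c$. Give the $r$-th pair the weight $\alpha_t/\prod_{r'\ne r}(x_r-x_{r'})$. Set all remaining $w_{pq}$ to zero. Then $G_t=0$ when $\alpha_t=0$, and otherwise Equation 1 gives
$$G_t(e,e')=\alpha_t\sum_{r=1}^c\frac{g(x_r)}{\prod_{r'\ne r}(x_r-x_{r'})},\qquad g(x)=x^e(x-t)^{c-1-e'}.$$

The polynomial $g$ is monic of degree $c-1+e-e'$. For $e\le e'$, Lagrange interpolation shows that the sum is the coefficient of $x^{c-1}$ in $g$. This is $0$ for $e<e'$ and $1$ for $e=e'$. So every $G_t$ is lower triangular, with all diagonal entries equal to $\alpha_t$.

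Finally, multiply every $u_p(e)$ by $\varepsilon^e$ and every $v_q(e')$ by $\varepsilon^{-e'}$. This multiplies $G_t(e,e')$ by $\varepsilon^{e-e'}$. As $\varepsilon\to0$, we obtain $G_t\to\alpha_tI_c$ for all $t$ simultaneously. ∎

The limit cannot always be avoided, even for the Delta Operator. Take $c=2$, with one neuron for each of the hops $0,1$ in the first layer and $0,1,2$ in the second. Then $\kappa_1=\kappa_2=2$, so $(z-z^2)I_2$ can be approximated. Indexing neurons by their hops, representing it would require
$$I_2=w_{01}u_0v_1^\top+w_{10}u_1v_0^\top,\qquad -I_2=w_{02}u_0v_2^\top+w_{11}u_1v_1^\top.$$
The first identity makes $(w_{01}v_1,w_{10}v_0)$ the dual basis of $(u_0,u_1)$, so $v_1^\top u_1=0$. The second likewise gives $w_{11}v_1^\top u_1=-1$, a contradiction. We return to zero error in Section 4.2.

## 4. Optimal Graph Convolution Architectures

Theorem 2 turns the choice of an architecture into a counting problem. In this section we solve that problem, and then consider deeper networks and exact representation.

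### 4.1. Allocating Width to Adjacency Powers

Suppose that an allocation must approximate every mixing of order $m$. With one layer, the rank argument above requires $c$ neurons per hop, so the construction of Abu-El-Haija et al. is optimal.

Now take two layers, split evenly over sets of powers $P_1$ and $P_2$. The condition $\kappa_0\ge c$ forces at least $c$ neurons for each power used. Reaching every $t\le m$ forces $|P_1||P_2|\ge m+1$. Hence an even split has width at least $c\sqrt{m+1}$.

Let $S(m,c)$ be the least width of any two-layer allocation that approximates every mixing of order $m$ on $c$ channels.

**Theorem 3.** *For all $m,c\ge1$,*
$$\Big|\,S(m,c)-\sqrt{cm}-\tfrac c2\log_2\mu\,\Big|\le4c.$$
*If $m=2^r-1$ and $2^r$ divides $c$, then $S(m,c)=c(1+r/2)$, and the dyadic allocation attains it.*

**Theorem 4.** *An allocation of **any** depth that approximates each of $zI_c,\dots,z^mI_c$ has at least $\frac c2\sum_{t=1}^m\frac1t$ neurons in total.*

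For $c\ge m$, the best two-layer network has $c\log_2m+O(c)$ neurons. By Theorem 4, depth can improve on this by a factor of at most $2/\ln2+o(1)$ as $m\to\infty$, where $2/\ln 2<3$.

**Proof of Theorem 3.** By Theorem 2, we minimize the width subject to $\kappa_t\ge c$ for $0\le t\le m$.

*Upper bound.* Start with the dyadic allocation on the hops $0,\dots,\mu$. It has $\kappa_t\ge c$ for $t\le\mu$, and its width is at most
$$c+\tfrac c2(\log_2\mu+1)+\mu\le\tfrac c2\log_2\mu+\tfrac52c.$$
This suffices if $m\le c$.

If $m>c$, let $h=\lceil\sqrt{m/c}\,\rceil$. Add a first-layer neuron for each hop $0,\dots,hc-1$, and a second-layer neuron for each multiple of $h$ in $[0,m]$. Each layer gains at most $\sqrt{cm}+c$ neurons. For $c<t<hc$, each of the hop pairs $(t-k,k)$ with $0\le k<c$ contributes at least $1$ to $\kappa_t$. For $hc\le t\le m$, so does each of the $c$ pairs $(j,t-j)$ with $0\le j<hc$ and $j\equiv t\pmod h$.

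*Lower bound.* Let $r=\lfloor\log_2(\mu+1)\rfloor$ and $J=2^r$. We count hops below $J$ and hops at least $J$ separately.

The condition $\kappa_0\ge c$ gives $a_0,b_0\ge c$. For $0\le i<r$, take $t=2^{i+1}-1\le m$. Whenever $j+k=t$, exactly one of $j,k$ lies in $[2^i,2^{i+1})$. Therefore
$$c\le\kappa_t\le\sum_{2^i\le j<2^{i+1}}(a_j+b_j).$$
So the two layers together have at least $c(2+r)$ neurons of hop below $J$. When $m+1$ is a power of two dividing $c$, we have $J=m+1$, and the dyadic allocation meets this bound. This proves the exact formula.

Let $N$ and $N'$ count the neurons of hop at least $J$ in the two layers. We bound $\min(a_j,b_k)$ by $a_jb_k$ when $j,k\ge J$, by $a_j$ when only $j\ge J$, and by $b_k$ when only $k\ge J$. Summing $\kappa_t$ over $2J<t\le m$ gives
$$c(m-2J)\le NN'+JN+JN',$$
which also holds trivially if $m\le2J$. Hence
$$(N+J)(N'+J)\ge cm-2cJ+J^2\ge cm-c^2.$$
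For $m\ge c$, the inequality of arithmetic and geometric means gives $(N+N')/2+J\ge\sqrt{cm}-c$. For $m<c$ this is immediate.

The width is at least half the total number of neurons. Since $J\le2c$ and $r\ge\log_2\mu-1$, it is at least
$$c+\tfrac c2r+\sqrt{cm}-c-J\ \ge\ \sqrt{cm}+\tfrac c2\log_2\mu-\tfrac52c.\qquad ∎$$

**Proof of Theorem 4.** Let $n_j$ count the hop-$j$ neurons in all layers, and fix $1\le t\le m$. For $G\in\mathcal L$, consider the block Hankel matrix
$$K(G)=(G_{u+v})_{1\le u\le t,\ 0\le v<t}.$$
We claim that its rank is at most $\sum_{j<2t}jn_j$. Deleting the neurons of hop at least $2t$ does not change $K(G)$, so we delete them.

Read $z$ as a unit time delay. A hop-$j$ neuron now emits the value it received $j$ steps earlier, and the network maps a sequence of rows $(x_\tau)$ to $y_\tau=\sum_kx_{\tau-k}G_k$. For inputs supported on the times $-t,\dots,-1$, the matrix $K(G)$ maps $(x_{-1},\dots,x_{-t})$ to $(y_0,\dots,y_{t-1})$.

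Record, for each hop-$j$ neuron, the values it received at the times $-j,\dots,-1$. These $\sum_{j<2t}jn_j$ numbers are linear in the input. By induction on the layers, everything emitted at times $\tau\ge0$ is linear in them. This proves the claim.

By Theorem 1, $z^tI_c\in\overline{\mathcal L}$. Since $K(z^tI_c)$ is a permutation matrix of size $ct$, and rank bounds survive limits,
$$ct\le\sum_{j<2t}jn_j.\tag{2}$$
Put $\omega_t=1/(t(t+1))$ for $t<m$, and $\omega_m=1/m$. Then $\sum_{t=u}^m\omega_t=1/u$ for $1\le u\le m$, and $\sum_tt\omega_t=\sum_{t=1}^m1/t$. Summing Equation 2 with these weights gives
$$c\sum_{t=1}^m\frac1t\le\sum_{j\ge1}jn_j\sum_{j/2<t\le m}\omega_t\le2\sum_{j\ge1}n_j.\qquad ∎$$

### 4.2. Exact Neighborhood Mixing

We now ask for zero error, and we also allow each channel its own coefficients. Let $S^*(m,c)$ be the least width of a two-layer allocation that **represents** every filter of degree at most $m$ with diagonal coefficients $F_t$. Clearly $S^*(m,c)\ge S(m,c)$.

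**Theorem 5.** *There is an absolute constant $C$ such that:*

*(a) for all $m,c\ge 1$, $\;S^*(m,c)\le(\sqrt{cm}+c)\exp\big(C\sqrt{\log(2\mu)}\big)$;*

*(b) for $m\ge16$ and $c\ge m^{C\log\log m}$, $\;S^*(m,c)\le Cc\log m$.*

By Theorem 3, the first bound is optimal up to its exponential factor, which is $\mu^{o(1)}$. The second is optimal up to a constant. Both follow from a way of separating diagonal from off-diagonal entries without taking a limit.

**Lemma 1.** *Give each of $c$ channels $e$ two indices $\nu(e),\nu'(e)$ from a set of size $N$, and two integers $\varphi(e),\psi(e)$. Put*
$$\tau(e,e')=\big(\nu(e),\ \nu'(e'),\ \varphi(e)+\psi(e')\big).$$
*Suppose that the third coordinate takes at most $L$ values, and that $\tau(e,e')=\tau(e'',e'')$ implies $e=e'=e''$. Then $S^*(m,c)\le N\,S(m,L)$.*

**Proof of Lemma 1.** Take an allocation of width $S(m,L)$ with $\kappa_t\ge L$ for all $t\le m$, labeled as in (P). Replace each neuron by $N$ copies, one for each index. For a first-layer neuron with label $x$, connect input channel $e$ only to copy $\nu(e)$, with weight $2^{\varphi(e)x}$. For a second-layer neuron with label $y$, connect output channel $e'$ only to copy $\nu'(e')$, with weight $2^{-\psi(e')y}$.

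For each $t\le m$, select $L$ pairs from (P), with first labels $x_1,\dots,x_L$. Join copies $i$ and $i'$ of the two neurons in the $r$-th pair by a weight $w_{t,r}^{i,i'}$. Set all other weights between the layers to zero. Then $G_t=0$ for $t>m$, and for $t\le m$ Equation 1 becomes
$$G_t(e,e')=2^{-\psi(e')t}\sum_{r=1}^Lw_{t,r}^{\nu(e),\nu'(e')}\,2^{(\varphi(e)+\psi(e'))x_r}.$$

By Rolle's theorem, a nonzero combination of at most $L$ distinct real exponentials has at most $L-1$ real zeros. So the matrix $(2^{\lambda x_r})_{\lambda,r}$ has full row rank, where $\lambda$ ranges over the values of $\varphi(e)+\psi(e')$. The sum can therefore be made any function of $\tau(e,e')$.

The triples $\tau(e,e)$ are distinct. Prescribe the value $2^{\psi(e)t}F_t(e,e)$ at $\tau(e,e)$, and zero at all other triples. The hypothesis gives $G_t=F_t$. ∎

**Proof of Theorem 5.** Placing networks side by side and dropping surplus channels gives
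$$S^*(m,c)\le\lceil c/c_0\rceil\,S^*(m,c_0).\tag{3}$$

(a) By Behrend (1946), there is a set of $\mu$ integers in $[1,B]$, with $B\le\mu\exp(O(\sqrt{\log(2\mu)}))$, in which $e+e'=2e''$ implies $e=e'=e''$. Index $\mu$ channels by this set. Apply Lemma 1 with $N=1$, $\varphi(e)=\psi(e)=e$ and $L=2B$. Since $\mu\le m$, Theorem 3 gives
$$S^*(m,\mu)\le\sqrt{2Bm}+B\log_2(2B)+8B\le\sqrt{\mu m}\,\exp\big(O(\sqrt{\log(2\mu)})\big).$$
Now use Equation 3 with $c_0=\mu$, noting that $(c/\mu)\sqrt{\mu m}=\max(c,\sqrt{cm})$.

(b) We use a version of the induced matchings of Fischer et al. (2002). Let $h$ be the least even integer with $2^h\ge m$. Greedily choose $m$ words of length $h$ over 16 letters, any two of which agree in at most $h/2$ positions. This is possible because each choice excludes at most $2^h16^{h/2}=8^h$ of the $16^h$ words. Their one-hot encodings $\xi_1,\dots,\xi_m\in\{0,1\}^{16h}$ satisfy
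$$\langle\xi_i,\xi_i\rangle=h,\qquad0\le\langle\xi_i,\xi_{i'}\rangle\le h/2\quad(i\ne i').$$

Let $\Gamma=\mathbb Z_{3h/2}^{16h}$ and $N=|\Gamma|$. Take as channels the pairs $e=(i,\gamma)$, with $\gamma\in\Gamma$, for which $\langle\gamma,\xi_i\rangle$ has its residue modulo $3h/2$ in $[0,h/2)$. There are $c_0=mN/3=m^{O(\log\log m)}$ of them. Set
$$\nu(e)=\gamma,\qquad\nu'(e)=\gamma+\xi_i,\qquad\varphi(e)=i,\qquad\psi(e)=-i.$$

Suppose that $e=(i,\gamma)$, $e'=(i',\gamma')$ and $e''=(i'',\gamma'')$ satisfy $\tau(e,e')=\tau(e'',e'')$. Then $i'=i$, $\gamma''=\gamma$, and
$$\gamma'+\xi_i=\gamma+\xi_{i''}.$$
Take inner products with $\xi_i$. The left side has its residue in $[h,3h/2)$. If $i''\ne i$, the right side has its residue in $[0,h)$. So $i''=i$, and then $\gamma'=\gamma$.

Lemma 1 thus applies with $L=2m-1$, and Theorem 3 gives $S^*(m,c_0)=O(Nm\log m)=O(c_0\log m)$. Equation 3 extends this to all $c\ge c_0$. ∎

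These savings do not extend to arbitrary coefficient matrices. A two-layer linear network of width $s$ depends polynomially on at most $s^2+2cs$ weights. By Theorem 1, approximating all filters of degree $m$ therefore requires $s^2+2cs\ge(m+1)c^2$, that is, $s\ge c(\sqrt{m+2}-1)$.

## 5. Related Work

Abu-El-Haija et al. (2019) prove that MixHop can mix neighborhoods and search for allocations empirically, whereas we characterize the allocations that work. Defferrard et al. (2016) and Wang & Zhang (2022) build polynomial filters directly into the layer, so powers do not compete for neurons. Chen et al. (2020) obtain arbitrary filters of order $m$ with $m$ layers. Dehmamy et al. (2019) study which powers of the adjacency matrix a graph convolutional network can learn. Loukas (2020) bounds depth and width in terms of the number of nodes, while our bounds do not depend on the graph size. Kohn et al. (2022) describe linear convolutional networks through polynomial factorization. We are not aware of an earlier characterization of MixHop allocations, or of a two-layer construction with width $o(c\sqrt m)$.

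Our proofs draw on several older ideas. The closest upper bound is that of Paterson & Stockmeyer (1973), whose arrangement of exponents we use for the long hops in Theorem 3. Savings from evaluating one function on many inputs go back to Uhlig (1974), and attaining a cut bound by combining signals is the theme of network coding (Ahlswede et al., 2000). The final scaling in Theorem 2 is a degeneration of the kind used for border rank (Bini et al., 1979). The Ramsey argument in Theorem 1 follows the use of that theorem for local algorithms (Naor & Stockmeyer, 1995). The Hankel rank bound in Theorem 4 is classical in realization theory (Ho & Kalman, 1966). Progression-free sets were used to remove unwanted cross terms by Ruzsa & Szemerédi (1978) and Coppersmith & Winograd (1990).

## 6. Conclusion

We asked how a MixHop network should divide its width among adjacency powers. For two layers and linear mixing, a cut condition gives the complete answer. When channels are plentiful, an optimal allocation gives power $j$ on the order of $c/j$ neurons, and the width per channel is logarithmic in the largest power.

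Our results concern expressiveness. The weights in Theorem 2 grow as the error shrinks, and we make no claim that training finds them. It remains open whether the subpolynomial factor in Theorem 5(a) is necessary, and whether deeper networks also need $\Omega(\sqrt{cm})$ neurons. We also leave open the optimal width when the target has a nonlinearity inside the sum.
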